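# How Badly Can an Activation Function Be Chosen?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what order of approximation is guaranteed to a network with one hidden layer by the smoothness of its activation function alone. For every $\alpha,\varepsilon>0$ we construct a bounded, nonconstant activation function of Hölder class $C^\alpha$ with the following property. No infinitely differentiable target, except a polynomial of bounded degree, can be approximated by $n$ neurons with uniform or $L^2$ error $o(n^{-\alpha-1/2-\varepsilon})$. The weights, thresholds and coefficients are unrestricted. Every nonpolynomial activation function of class $C^\alpha$ approximates polynomials with error $\mathcal O(n^{-\alpha-1/2+\varepsilon})$, so the exponent $\alpha+1/2$ is exact.

## 1 INTRODUCTION

Networks with one hidden layer and a continuous activation function can approximate every continuous function on a cube exactly when the activation function is not a polynomial [10]. Mhaskar and Micchelli [15] estimated the number of neurons required. Their estimates improve with the smoothness of the activation function.

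An upper estimate does not show that this dependence is real. A network can magnify any piece of its activation function and subtract nearly equal pieces, and in this way it may recover something smooth. For example, two neurons extract $\cos x$ from the Weierstrass function $\sum_{j\ge0}2^{-j\alpha}\cos 2^jx$. One may therefore ask how slow the approximation can be when the activation function has smoothness $\alpha$ and all parameters of the network are free.

In this paper we show that, for polynomial targets, the worst exponent is $\alpha+1/2$. The new part is the lower bound. It holds for infinitely many $n$, and it applies to each sufficiently smooth target that is not a polynomial of low degree.

Section 2 fixes notation and reviews earlier work. Section 3 states the theorem and its consequences. Section 4 constructs the activation function from a proposition, which is proved in Sections 5–7. Section 8 contains our conclusions.

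## 2 ACTIVATION FUNCTIONS OF FINITE SMOOTHNESS

For $f$ continuous on $[-1,1]^s$, let

$$(2.1)\qquad E_{n,\sigma}(f):=\inf\Big\|f-\sum_{j=1}^n\gamma_j\,\sigma(\mathbf w_j\cdot\mathbf x+u_j)\Big\|_\infty ,$$

where the infimum is over all $\gamma_j,u_j\in\mathbf R$ and $\mathbf w_j\in\mathbf R^s$. We write $E^{(2)}_{n,\sigma}(f)$ when the $L^2$ norm is used. The class $C^\alpha$ consists of the functions on $\mathbf R$ whose derivative of order $m=\lceil\alpha\rceil-1$ satisfies a Hölder condition of order $\alpha-m$. We denote by $W_r^s$ the unit ball of $C^r([-1,1]^s)$.

For infinitely differentiable nonpolynomial $\sigma$, the work of Mhaskar [14] gives $E_{n,\sigma}(f)=\mathcal O(n^{-r/s})$ on $W_r^s$. For rough activation functions with some additional structure, such as periodicity or sigmoidal shape, random sampling gives orders such as $n^{-1/2}$ [3, 17]. Stratified sampling converts smoothness into a larger exponent [13, 17, 18].

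Most known lower bounds concern the worst member of a class of targets [8, 12, 18]. For $W_r^s$, their exponents tend to infinity with $r$. The only bounds we know for a fixed smooth target and unrestricted parameters use piecewise polynomial activation functions. In one variable, a network built on $x_+^m$ is a spline with free knots, and saturates at the order $n^{-m-1}$ (see [6], and [11] for ReLU networks of fixed depth). Within $C^\alpha$ this gives the exponent $\lceil\alpha\rceil+1$.

It is stated in [4] that, for every continuous nonpolynomial $\sigma$, a fixed number of neurons approximates a given polynomial arbitrarily well. The spline example already contradicts that statement.

## 3 THE MAIN THEOREM

THEOREM 3.1. *Let $\alpha,\varepsilon>0$. There exist a bounded nonconstant $\sigma\in C^\alpha$, an integer $k$, and an infinite set $\mathcal N$ of positive integers with the following property. If $s\ge1$ and $f\in C^k([-1,1]^s)$ is not a polynomial of degree less than $k$, then there is $c>0$ such that*

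$$(3.1)\qquad E^{(2)}_{n,\sigma}(f)\ge c\,n^{-\alpha-1/2-\varepsilon}$$

*for all large $n\in\mathcal N$. The same bound therefore holds for $E_{n,\sigma}(f)$.*

A multiple of $\cos x_1$ lies in $W^s_r$ for every $r$. Hence, for nonpolynomial $\sigma$, membership in $C^\alpha$ does not guarantee the order $n^{-r/s}$ on $W_r^s$ when $r>s(\alpha+1/2)$. Letting $\alpha,\varepsilon\to0$, we also see that no exponent above $1/2$ is valid for all bounded, continuous, nonconstant activation functions, even for the single target $\cos x$.

The next theorem shows that the exponent in (3.1) is exact. Its proof combines known devices: differentiation with respect to the weight [10, 14], and stratified sampling of higher order [1, 13, 18].

THEOREM 3.2. *If $\sigma\in C^\alpha$ is not a polynomial, then $E_{n,\sigma}(f)=\mathcal O(n^{-\alpha-1/2+\varepsilon})$ for every polynomial $f$ and every $\varepsilon>0$.*

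PROOF. Powers of linear forms span the polynomials, so it suffices to treat $x^m$ on $[-1,1]$. Choose $\varphi\in C_c^\infty$ such that $\sigma_*(x):=\int\sigma(x+t)\varphi(t)\,dt$ has $\sigma_*^{(m)}(0)=1$.

Cover the support of $\varphi$ by $n$ intervals of length $\mathcal O(1/n)$. On each, interpolate $t\mapsto\sigma(x+t)$ at $\lceil\alpha\rceil$ equally spaced nodes. Integrate the interpolant against $\varphi$ exactly. The remainder is $\mathcal O(n^{-\alpha})$, and we estimate its integral from one random point in the interval. The result is a network with $\mathcal O(n)$ neurons and a bounded sum of absolute coefficients.

At each $x$, the error is a sum of $n$ independent centered terms of size $\mathcal O(n^{-\alpha-1})$. Hoeffding's inequality on a grid of polynomial size, with Hölder continuity, gives a uniform error $\mathcal O(n^{-\alpha-1/2}\sqrt{\log n})$ for $\sigma_*$.

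Finally, $x^m=\partial_w^m\sigma_*(wx)|_{w=0}$. Replace this derivative by a difference formula of sufficiently high order, with step $n^{-\varepsilon/(2m+2)}$. ∎

Table 1: Approximation of a fixed polynomial $f$ of sufficiently high degree

| Activation function | $E_{n,\sigma}(f)$ | Remarks |
|---|---|---|
| Nonpolynomial, $C^\infty$ | $0$ for large $n$ | [10, 14] |
| $x_+^{\lceil\alpha\rceil}$ | $\ge cn^{-\lceil\alpha\rceil-1}$ | spline saturation |
| Nonpolynomial, $C^\alpha$ | $\mathcal O(n^{-\alpha-1/2+\varepsilon})$ | Theorem 3.2 |
| That of Theorem 3.1 | $\ge cn^{-\alpha-1/2-\varepsilon}$ | infinitely many $n$ |

## 4 CASCADES

Assume $\varepsilon\le1$ and put $K:=\lceil\alpha\rceil+4$. The integer $k\ge K+3$ will be large, depending only on $\alpha$ and $\varepsilon$.

Let $b:=4^k$, and define the Prouhet–Thue–Morse signs by
$$\sum_{u<b}h_uz^u=\prod_{j<2k}(1-z^{2^j}).$$
Let $h$ equal $h_u$ on $[u/b,(u+1)/b)$ and vanish outside $[0,1]$. It is orthogonal to the polynomials of degree less than $2k$. Its $k$-fold primitive $H$ is therefore supported on $[0,1]$, and

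$$(4.1)\qquad |\hat H^{(j)}(\xi)|\le C\min(|\xi|^{k-j},|\xi|^{-k}),\qquad 0\le j\le k.$$

Here $\hat H(\xi)=\int H(x)e^{-\mathrm i\xi x}dx$.

A *cell* is a $b$-adic subinterval $I$ of $[0,1]$, and $H_I$ is $H$ transported affinely to $I$. A *mask of size* $B$, where $B$ is a power of $b$, is a family of real *coefficients* $d(I)$, $|I|>1/B$. These determine *amplitudes* by

$$(4.2)\qquad A([0,1])=1,\qquad A(I_u)=b^{-k}\big(A(I)+h_u\,d(I)\big),$$

where $I_u$ is the $u$-th child of $I$. The cells of length $1/B$ are the *leaves*.

A *codebook of size $B$ and exponent $a$* is a finite list of masks of two kinds:

- *falling* masks have $0<|A|\le B^{-a}$ on all leaves;
- *rising* masks have $|A|\ge B^3$ on all leaves.

For each kind, we require that $0$ be interior to the convex hull of the coefficient vectors. For $a\le\alpha+1$, the four choices $d([0,1])=\pm\frac12,\ \pm2b^{k+3}$ form a codebook $\mathcal P_0$ of size $b$.

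Cells whose length is a power of $1/B$ are *tiles*. Assign an arbitrary mask from the codebook to each tile $\tau$. Proceeding from large tiles to small, copy the coefficients of the mask into $\tau$, multiplied by $A(\tau)$, and continue (4.2). If $A(I)=\mathcal O(|I|^\alpha)$, we call
$$\sigma=\sigma_0+\sum_I d(I)H_I,\qquad \sigma_0^{(k)}=1_{[0,1]},$$
a *cascade* of the codebook. Its $k$-th derivative is a signed multiplicative cascade (compare [2]). By (4.2), for every $j\ge0$,

$$(4.3)\qquad \sigma^{(k)}=\sum_{|I|=b^{-j}}\Big(A(I)|I|^{-k}1_I+\sum_{I'\subseteq I}d(I')H_{I'}^{(k)}\Big)$$

as distributions.

One codebook *refines* another if each of its masks results from finitely many generations of this procedure with the other. Its cascades are then also cascades of the other.

Fix a nonnegative $\psi_0\in C_c^\infty(-\frac12,\frac12)$ with integral $1$.

PROPOSITION 4.1. *Let $\alpha<a'<a\le\alpha+1$, and let a codebook of exponent $a$ be given. For every large $n$, it has a refinement of exponent $a'$ with the following property. Let $\sigma$ be any cascade of the refinement, let $f\in C^k[-1,1]$, and put*
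$$g(x)=\sum_{j\le n}\gamma_j\sigma(w_jx+u_j),\quad 0<|w_j|\le1,\qquad E:=\|g-f\|_{L^2[-1,1]}+n^{-K}\|f^{(k)}\|_\infty .$$
*Then*

$$(4.4)\qquad \Big|\int g\,\psi_0^{(k)}\Big|\le n^{a+1/2+\varepsilon/2}E.$$

*Moreover, there are $\rho_n,C_n>0$, depending only on the refinement and $n$, such that $|\gamma A(I)|\le C_nE$ whenever $g(x)=\gamma\sigma(wx+u)$ and $x\mapsto wx+u$ maps $[0,\rho_n]$ increasingly onto a cell $I$.*

PROOF OF THEOREM 3.1. Choose a noninteger $\alpha'$ and numbers
$$\alpha+\varepsilon/2=a_0>a_1>\dots>\alpha'>\alpha .$$
The proposition gives successive refinements $\mathcal P_j$ of $\mathcal P_0$, with exponents $a_j$, sizes $B_j$, and associated integers $n_j\to\infty$. Let $\sigma_j$, $j\ge1$, be a cascade of $\mathcal P_j$ that uses only falling masks. Its amplitudes are $\mathcal O(|I|^{a_j})$, so some cell $I_j$ maximizes $|A(I)||I|^{-\alpha'}$.

By (5.1) and (5.2) below, a central cell of length $1/B_{j-1}$ has $|A|\ge1$. Thus the maxima tend to infinity. Amplitudes at any fixed level are bounded independently of $j$, because every $\sigma_j$ is a cascade of $\mathcal P_0$. Hence $|I_j|\to0$.

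Rescale $\sigma_j$ so that $I_j$ becomes $[0,1]$, and divide by $A(I_j)$. Call the result $\tau_j$. Its coefficient on an interval of length $\ell$ is $\mathcal O(\ell^{\alpha'})$, uniformly in $j$. Splitting the series at $\ell=|x-y|$ bounds its Hölder seminorm of order $\alpha'$ on $\mathbf R$, again uniformly. The term coming from $\sigma_0$ has $k$-th derivative at most $|I_j|^{k-\alpha'}$, which tends to $0$. After subtraction of polynomials of degree less than $k$, a subsequence of $\tau_j$ therefore converges locally uniformly to some $\tau\in C^{\alpha'}$.

The last assertion of the proposition, applied with $\mathcal P_1$, shows that $\tau$ is not a polynomial of degree less than $k$. Since $\tau(x)=\mathcal O(|x|^{\alpha'})$ at infinity, it is not a polynomial at all.

Modulo polynomials of degree less than $k$, any fixed network built on $\tau$ is a uniform limit of networks built on the $\sigma_j$, with weights tending to zero. Such polynomials can be absorbed into $f$. So (4.4) holds for all networks built on $\tau$, for every $n=n_j$, with the exponent $\alpha+1/2+\varepsilon$.

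Now let $f$ be as in the theorem. On some ball, a $k$-th directional derivative of $f$ is bounded away from zero. Take parallel segments in that direction which fill a cylinder in the ball, and identify each with $[-1,1]$. On each segment $|\int f\psi_0^{(k)}|\ge c$. By (4.4), the $L^2$ error on the segment is at least $c'n_j^{-\alpha-1/2-\varepsilon}$ for large $j$. Fubini's theorem gives (3.1) for $\tau$.

Finally, let $m=\lceil\alpha'\rceil$, and let $\sigma$ be an $m$-th difference of $\tau$. It is bounded and lies in $C^\alpha$. For some step it is nonconstant, since otherwise $\tau$ would be a polynomial. Each neuron with activation $\sigma$ is a combination of $m+1$ neurons with activation $\tau$. We may thus take $\mathcal N=\{\lfloor n_j/(m+1)\rfloor\}$. ∎

## 5 A RANDOM CODEBOOK

From now on $n$ is large, and $B_0$ is the size of the given codebook. Constants may depend on everything that is fixed before $n$. An exponent written $O(1)$ depends only on $\alpha$. An exponent written $O_k(1)$ may also depend on $k$.

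Put $N_1:=n^{4k+6}$ and $N_2:=100nN_1$. Let $\Delta$ be a power of $b$, of size $n^{O_k(1)}$, with a sufficiently large exponent. Put $G:=\Delta^K$. Let $B$ be a power of $B_0$, polynomial in $n$, such that $B^{a-a'}\ge nG^{a+3}$.

We use $B^3$ falling labels $q$ and $B^3$ rising ones. A *name* is a pair $v=(q,I)$ with $|I|\ge1/B$. It is a *root* if $I=[0,1]$. Define its *height* and its relative distance from the boundary by
$$\operatorname{ht}(v):=B|I|,\qquad D(v):=1+\operatorname{dist}(I,\{0,1\})/|I| ,$$
and put

$$(5.1)\qquad W(v):=\begin{cases}|I|^a\min(D(v),G)^{a+3}&\text{if $q$ is falling,}\\ |I|^{-3}&\text{if $q$ is rising.}\end{cases}$$

Passing to a child multiplies $W$ by a factor in $[b^{-a},b^3]$. In a falling mask, $W$ first rises, both near the root and near the endpoints. This rise will make those regions useless to a network.

For each $q$, independently, run the given codebook down to length $1/B$. At an old tile $\tau$, use a falling mask if $|A(\tau)|\ge C_0W(q,\tau)$, and a rising mask otherwise. Draw this mask from a fixed distribution for which the coefficient vector is centered and has invertible covariance. The convex hull condition provides such a distribution.

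A rising step does not decrease $|A|/W$, a falling step does not increase it, and either changes it by a bounded factor. For a suitable constant $C_0$, the new masks therefore satisfy

$$(5.2)\qquad W\le|A|\le CW\ \text{ on old tiles},\qquad |A|,\ |d|\le CW\ \text{ on all cells}.$$

This gives the leaf bounds required for exponent $a'$.

For names other than leaves, put $X_v:=d(v)/W(v)$. The coordinates of $X$ form blocks of bounded size, one for each old tile, arranged in $\mathcal O(\log n)$ generations. Given the earlier generations, the blocks of a generation are independent, bounded and centered, with covariance at least $cI$. Define $Y$ on each block by applying the inverse of this conditional covariance to $X$. Then $Y$ is bounded and conditionally centered, and within a block $X_pY_{p'}$ has conditional mean $1_{p=p'}$.

Write $A^q_j$ and $W^q_j$ for the values at the $j$-th leaf, $0\le j<B$.

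LEMMA 5.1. *With probability $1-o(1)$, the new masks form a codebook, and*

$$(5.3)\qquad \max_{q,j}|\theta_{q,j}|W_j^q\le n^{3k}\max_{0\le i<N_1}\Big|\sum_{q,j}\theta_{q,j}A^q_{j+i}\Big|$$

*for every real $\theta$ supported on at most $6n$ pairs with $N_1\le j\le B-2N_1$.*

PROOF. For one label and a unit vector $e$, the variable $\langle e,X\rangle$ is centered, has variance at least $c$, and is $\mathcal O(\sqrt B)$. It therefore exceeds $c'/\sqrt B$ with probability at least $c'/B$. There are $B^3$ independent labels of each kind, and a sufficiently fine net of unit vectors has $\exp(CB\log B)$ points. A union bound gives the convex hull condition.

For (5.3), fix $\theta$ so that the left side equals $1$, attained at $(q,j_0)$. Call the sum on the right $Z(i)$; it is $\mathcal O(n)$. Condition on all but the last generation. If a cell of height $b$ begins at the leaf $e$, its coefficient enters $Z(i)$ with the factor $b^{-k}\sum_j\theta_{q,j}h_{j+i-e}$.

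Multiplying a polynomial with $m$ terms by $1-z^u$ reduces its largest coefficient by a factor of at most $2m$, by telescoping. Apply this $2k$ times to the part of $\theta_{q,\cdot}$ linked to $j_0$ by gaps of at most $b$. The other parts give products with disjoint supports. It follows that, for $i$ in one residue class modulo $b$, the conditional variance of $Z(i)$ is at least $cn^{-4k}$. For such $i$, we have $|Z(i)|\ge c'n^{-2k}$ with probability at least $c'n^{-4k-2}$.

Each $Z(i)$ involves $\mathcal O(n)$ blocks, and each block affects $\mathcal O(n)$ values of $i$. So we can select $cN_1/n^2$ independent trials. They all fail with probability at most $e^{-cn^2}$. There are only $e^{Cn\log n}$ choices of a support and a point of an $n^{-2k-2}$-net for $(\theta_{q,j}W^q_j)$. This proves (5.3). ∎

We next use a theorem of Krahmer, Mendelson and Rauhut [9, Theorem 1.4 and (2.1)]. Let $\mathcal T=-\mathcal T$ be a set of matrices of Hilbert–Schmidt norm at most $\Gamma$. Let $J=\int_0^\infty\sqrt{\log N(u)}\,du$, where $N(u)$ is its covering number in the operator norm. Then, for a vector $\epsilon$ of independent signs,

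$$(5.4)\qquad \mathbb E\sup_{T\in\mathcal T}\big|\|T\epsilon\|^2-\|T\|_{HS}^2\big|\le C(\Gamma J+J^2).$$

LEMMA 5.2. *Let $\mathcal U$ be a deterministic set of operators of norm at most $1$, from the space of $X$ into a real Hilbert space. Suppose that, for each fixed $N$, it has an $n^{-N}$-net of polynomial size. With probability at least $1-(\log n)^{-2}$,*

$$(5.5)\qquad |\langle TX,T'Y\rangle-\langle T,T'\rangle_{HS}|+\|T'Y\|\le(\log n)^{10}\big(1+\|T\|_{HS}+\|T'\|_{HS}\big)$$

*for all $T,T'$ in the closed absolutely convex hull of $\mathcal U$.*

PROOF. By approximation, we may assume that $\mathcal U$ and all dimensions have polynomial size. We first show that, for any bounded set of matrices $M$ and independent sign vectors $\epsilon,\epsilon'$,

$$(5.6)\qquad \mathbb E\sup_M|\langle MX,Y\rangle-\operatorname{tr}M|\le C(\log n)^2\,\mathbb E\sup_M|\langle M\epsilon,\epsilon'\rangle| .$$

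The tools are those of decoupling theory [5]. By symmetrization and contraction, independent bounded centered variables in a linear process may be replaced by signs, at the cost of a constant. Divide the coordinates into $\mathcal O(\log n)$ classes, according to generation and position in the block, and consider one pair of classes.

If the generations differ, condition on the past and replace the later variables by signs. Then replace the earlier ones.

If the generations agree, condition on the past. The terms from distinct blocks are four times the average, over a random division of the blocks into two sets, of the terms with $X$ in the first set and $Y$ in the second. These are treated as before. The terms from equal blocks involve the independent centered variables $X_pY_{p'}-1_{p=p'}$. Replace these by the signs $\epsilon_p\epsilon'_{p'}$.

In every case the resulting form is a conditional expectation of $\langle M\epsilon,\epsilon'\rangle$. Jensen's inequality gives (5.6). The same argument gives $\mathbb E\sup\|T'Y\|\le C\log n\ \mathbb E\sup\|T'\epsilon\|$.

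We estimate covering numbers by Maurey's method, as in [9, 16]. The matrix Khintchine inequality [19] gives $\mathbb E\|\sum_{j\le m}\epsilon_jU_j\|\le C\sqrt{m\log n}$ for $U_j\in\mathcal U$. Each element of the hull is thus within $C\sqrt{(\log n)/m}$ of an average of $m$ elements of $\pm\mathcal U$. Hence $\log N(u)\le Cu^{-2}(\log n)^2$. Using the volume bound for polynomially small $u$, we get $J\le C(\log n)^2$.

Apply (5.4) to the block matrices $[T,\pm T']$ with $\|T\|_{HS},\|T'\|_{HS}\le\Gamma$, and polarize. By (5.6), the supremum of the left side of (5.5) over these operators has mean at most $C(\log n)^6(1+\Gamma)$. Markov's inequality for $\mathcal O(\log n)$ dyadic values of $\Gamma$ completes the proof. ∎

We fix a realization that satisfies Lemma 5.1, and satisfies (5.5) for the $\mathcal O(\log n)$ deterministic families defined in the proof of Lemma 7.2. We shall show that it is the refinement required in Proposition 4.1.

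## 6 BOUNDS FOR THE COEFFICIENTS

The coefficients $\gamma_j$ of $g$ may be arbitrarily large. In this section we introduce smoothed sums of them, which can be controlled.

Each neuron carries each cell of the cascade to an interval $\{t+\ell y:0\le y\le1\}$ of the $x$-axis. We call $z=(t,\ell)$ its *placement*; $\ell$ may be negative. Give the tile $\tau$ in the $j$-th neuron the weight $m=\gamma_jA(\tau)$. For $v=(q,I)$, let
$$\nu_v:=W(v)\sum m|\ell|\,\delta_{(t,\ell)} .$$
The sum is over all neurons and all tiles with label $q$, and $(t,\ell)$ is the placement of the copy of $I$ in the tile.

If $p$ has the same label as $v$, let $y_p$ and $\delta_p$ be its left endpoint and length when $v$ is scaled to $[0,1]$. Then

$$(6.1)\qquad \int\Phi\,d\nu_p=\delta_p\frac{W(p)}{W(v)}\int\Phi(t+\ell y_p,\ell\delta_p)\,d\nu_v .$$

Write $\boldsymbol\xi=(\xi,\zeta)$. For $\Phi(z)=\int e^{-\mathrm iz\cdot\boldsymbol\xi}\tilde\Phi(\boldsymbol\xi)\,d\boldsymbol\xi$, put $|\Phi|_\kappa:=\int|\tilde\Phi|(1+|\boldsymbol\xi|)^\kappa$. This norm is submultiplicative. For functions supported in
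$$\Omega:=\{|t|\le1,\ 1\le|\ell|\le2\},$$
it is dominated by the $C^{\kappa+3}$ norm. A *chart* is a pair $(x,\rho)$ with $\rho>0$. In this chart, define
$$[v]_\kappa:=\sup\Big\{\Big|\int\Phi\Big(\frac{t-x}\rho,\frac\ell\rho\Big)d\nu_v\Big|:\ \operatorname{supp}\Phi\subseteq\Omega,\ |\Phi|_\kappa\le1\Big\}.$$
A chart contains only $\mathcal O(n)$ atoms of all the $\nu_v$ together. It is *admissible* for $v$ if the interval with center $x$ and radius
$$10\rho\big(1+N_2/\sqrt{\operatorname{ht}(v)}\big)$$
lies in $[-1,1]$.

Let $S$ be the supremum of $[v]_K$ over all names and admissible charts. It is finite, because the weights $m$ are bounded. Let $\Sigma$ be the supremum over charts of $\sum_v[v]_k$, summed over the names for which the chart is admissible.

By homogeneity we assume $S=1$. (If $S=0$, the estimates below apply to every multiple of $g$, and the quantities to be bounded in the proposition vanish.) We call a quantity *negligible* if it is $\mathcal O(n^{-N})$, where $N=N(\alpha,\varepsilon,k)$ tends to infinity with $k$.

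We may rescale a chart to $(0,1)$ by replacing $g$ with $\rho g(x+\rho\,\cdot)$, and likewise $f$. This preserves the masses of the $\nu_v$ and, for $\rho\le1$, does not increase $E$. The image of $[-1,1]$ will be called the *window*.

LEMMA 6.1. *Let $\mu$ be a measure on $\mathbf R^2$ with $\mathcal O(n)$ atoms. If $|\hat\mu(\xi,\xi y)|\le(1+|\xi|)^K$ for all $\xi\in\mathbf R$ and $\frac13\le y\le\frac23$, then $|\hat\mu(\boldsymbol\xi)|\le n^{3K}(1+|\boldsymbol\xi|)^K$ everywhere.*

PROOF. Replace $\zeta$ by $6P(\zeta-\xi/2)$, so that the given cone becomes $|\zeta|\le P|\xi|$. In the new coordinates, let $M$ be the maximum of $|\hat\mu(\boldsymbol\xi)|(1+|\boldsymbol\xi|)^{-K}$, attained where $1+|\boldsymbol\xi|=r$.

Let $\hat F=\hat\mu\,\hat\vartheta(\cdot/r)$, where $\vartheta$ is smooth and supported in the unit disc, and $\hat\vartheta\ge1$ on that disc. Then $F$ is supported in $\mathcal O(n)$ discs of radius $1/r$, so
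$$Mr^K\le\|F\|_1\le C\sqrt n\,r^{-1}\|F\|_2 .$$
For some $0<u\le Cn^2/r$, this support is disjoint from its translate by $(u,0)$. Hence
$$\|F\|_2^2\le C\int\min(1,u|\xi|)^2|\hat F|^2\le Cr^{2K+2}(1+M^2n^4P^{-2}),$$
where we have integrated separately inside and outside the cone. With $P$ a large multiple of $n^{5/2}$, this gives $M\le C\sqrt n$. Returning to the original coordinates costs a factor $CP^K$. ∎

Call $v$ *good* if its label is falling and $\min(D(v),\operatorname{ht}(v))>\Delta$. Otherwise call it *bad*.

LEMMA 6.2. *A bad name has $[v]_K\le\Delta^{-1/2}$ in every admissible chart. Moreover, $\Sigma\ge n^{-4K}$.*

PROOF. Rescale an admissible chart to $(0,1)$. Let $\mu=\chi\nu_v$, where $\chi$ is smooth, equals $1$ on $\Omega$, and is supported in $|t|\le2$, $\frac12\le|\ell|\le3$. By Lemma 6.1,
$$[v]_K\le n^{3K}\sup_{\xi,\ 1/3\le y\le2/3}(1+|\xi|)^{-K}|\hat\mu(\xi,\xi y)| .$$
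Let $p$ be a descendant of $v$ that contains $y$ and has relative length $\delta\le1/b$. Use (6.1), and split $\chi(z)e^{-\mathrm i\xi(t+\ell y)}$ by a partition of unity among $\mathcal O(1/\delta)$ charts for $p$. These have centers in $[-6,6]$ and scales at most $3\delta$, so they are admissible. For $\kappa=K$ or $k$, we obtain

$$(6.2)\qquad |\hat\mu(\xi,\xi y)|\le C\delta^{-2}\frac{W(v)}{W(p)}(1+\delta|\xi|)^\kappa\sup[p]_\kappa .$$

In all cases $\delta^{-2}W(v)/W(p)\le\delta^{1-K}$.

*Roots.* Take $\delta=1/G$. Then $W(p)\ge cG^3$, so $[v]_K\le Cn^{3K}/G$.

*Leaves.* Let $v$ be the leaf $j_0$ of the label $q_0$, and let $\Phi$ be real and supported in $\Omega$, with $|\Phi|_K\le1$. Continue the row of leaves of each placed tile in both directions, with placements $z_j$, $j\in\mathbf Z$. For $-N_2\le j<B+N_2$, put
$$\theta_{q,j}:=\sum m|\ell|\,\Phi(z_j),$$
summed over the placed tiles with label $q$, where $|\ell|$ is the placed length of a leaf. Each neuron contributes to at most six pairs. Our aim is to bound $|\theta_{q_0,j_0}|W^{q_0}_{j_0}$.

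Put $A^q_j=0$ outside $0\le j<B$. The leaves of one generation are the tiles of the next. The initial tiles are too long to appear here, since $|w_j|\le1$. Hence, for $|i|\le N_2$,
$$\sum_{q,j}\theta_{q,j}A^q_{j+i}=\sum_{\text{roots }p}\int\Phi(t-i\ell,\ell)\,d\nu_p .$$
The right side splits among $\mathcal O(N_2)$ admissible charts, and is at most $n^{O_k(1)}/G$.

Choose $N_1$ consecutive values of $i$ in this range, with $0\le j_0+i<B$, at distance at least $N_1$ from all the numbers $-j$ and $B-j$ for which $\theta_{q,j}\ne0$. Each pair now lies entirely inside its mask or entirely outside. Thus (5.3) applies after a shift of indices. The shift changes $W^{q_0}_{j_0}$ by a factor of at most $(1+N_2)^K$. We conclude that $[v]_K\le n^{O_k(1)}/G$.

*Other bad names.* If $\operatorname{ht}(v)\le\Delta$, take $p$ to be a leaf. This gives
$$[v]_K\le n^{O_k(1)}\Delta^{K-1}/G=n^{O_k(1)}/\Delta .$$
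Otherwise take $\delta=1/\Delta$. For a falling label, $D(v)\Delta/3\le D(p)\le G$. So, for either kind of label, $W(p)\ge c\Delta^3W(v)$, and $[v]_K\le Cn^{3K}/\Delta$. The first assertion follows from the choice of $\Delta$.

*Good names.* For $|\xi|\le\Delta$, use (6.2) with $\kappa=k$ and $\delta\asymp(1+|\xi|)^{-1}$. For $|\xi|>\Delta$, use $\kappa=K$ and $\delta=1/\Delta$. We obtain $[v]_K\le Cn^{3K}(\Sigma+1/\Delta)$. Since $S=1$, the second assertion follows. ∎

Write $H_{t,\ell}(x):=|\ell|^{-1}H((x-t)/\ell)$. Fix a smooth $\beta_0\ge0$, supported in $b^{-2}\le|\ell|\le1$, with $\sum_{j\in\mathbf Z}\beta_0(b^j\ell)=1$.

LEMMA 6.3. *Rescale by any $\rho\le1$. Let $\psi$ be smooth and supported in an interval of length at most $n$ whose $100$-neighborhood lies in the window. Suppose that $\phi:=\psi^{(k)}$ satisfies $\|\phi^{(j)}\|_\infty\le n^{2j+O(1)}$ for $j\le2k$. Let $V$ be a set of names that contains all good names, no root, and no name of height at most $N_2^2$. Then, up to a negligible error, $\int g\phi$ equals*

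$$(6.3)\qquad \sum_{v\in V}\int\beta_0(\ell)\bigg[\frac{A(v)}{W(v)}(-\ell)^{-k}\int_0^1\psi(t+\ell y)\,dy+\sum_{\substack{p\subseteq v\\ \delta_p\ge n^{-3}}}\delta_p\frac{W(p)}{W(v)}X_p\langle H_{t+\ell y_p,\ell\delta_p},\phi\rangle\bigg]d\nu_v .$$

PROOF. Give each cell its unique name of height at least $b$. In each neuron, average (4.3) over the levels, with weights $\beta_0(\ell)$. If a level has height at most $N_2^2$, transfer its weight to the next generation of tiles. This changes the weights only for bad names. The new weights are smooth functions of $\ell$, determined by the height and supported in $(bN_2)^{-2}\le|\ell|\le1$.

Every cell now in use belongs to a tile whose leaves have placed length at most $N_2^{-2}$. Hence all the charts needed below are admissible.

For each cell with nonzero weight, keep its first term in (4.3) and its descendants of relative length at least $n^{-3}$. The names in $V$ give (6.3). The other names are bad. By Lemma 6.2 they contribute at most $n^{O_k(1)}\Delta^{-1/2}$, which is negligible.

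Each omitted descendant has length at most $n^{-3}$. Its total weight is a sum of distinct functions $\beta_0(b^j\ell)$, determined by its name. Since $H$ has $k$ vanishing moments, the function $z\mapsto\langle H_z,\phi\rangle$ has $C^{K+3}$ norm at most $n^{O(1)}(n^2r)^k$ in a chart of scale $r\le n^{-3}$. There are $\mathcal O(n/r)$ relevant charts, each with $\mathcal O(n)$ names. Summing over a geometric sequence of scales gives $n^{O(1)-k}$. ∎

## 7 THE HIGH FREQUENCIES OF A NETWORK

We now bound $\Sigma$ in terms of $E$. A measure with about $n$ atoms must have substantial energy at high frequencies. We detect this energy in $g$ with a test function built from $Y$.

Put
$$\eta:=\frac{\varepsilon}{10K},\qquad L:=n^{1+\eta},\qquad L_0:=n^{\eta/4},\qquad R_0:=n^{\eta_0},\qquad R_{i+1}:=R_i^{10}.$$
Let $i_*=i_*(\alpha,\varepsilon)$ be large, and put $R_*:=R_{i_*+1}$. Choose $\eta_0=\eta_0(\alpha,\varepsilon)>0$ so small that each power $R_*^{O(1)}$ below is at most $n^{\eta/10}$. These choices do not depend on $k$, so $n^{O(1)}R_0^{-k}$ is negligible.

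In the definition of $\Sigma$, the bad names contribute negligibly. Replace each good name by its leftmost descendant of a fixed relative length $\delta\in(1/(bR_*),1/R_*]$. This map is injective. The partition of unity used for (6.2) gives

$$(7.1)\qquad \Sigma\le CR_*^K\sup\sum_{v\text{ good}}[v]_k+\text{negligible},$$

where the supremum is over charts with $[x-R_*\rho,x+R_*\rho]\subseteq[-1,1]$. We fix such a chart and rescale it to $(0,1)$.

Let $\varphi\in C_c^\infty(-2,2)$ be even, with $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. For $1\le i\le i_*$, put
$$\chi_i(t,\ell):=\varphi(t/R_i)\,\varphi(\ell/R_i)\,\varphi\big(1/(R_i\ell)\big),\qquad \mu_{v,i}:=\chi_i\nu_v .$$
Let $V_i$ be the set of falling names with $\min(D(v),\operatorname{ht}(v))>\Delta/R_i$. The measures $\mu_{v,i}$ have $\mathcal O(nR_i^2)$ atoms in all. Splitting $\chi_i$ among admissible charts gives

$$(7.2)\qquad |\hat\mu_{v,i}(\boldsymbol\xi)|\le n(1+|\boldsymbol\xi|)^K,\qquad v\in V_i .$$

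Define
$$\omega_v(\lambda):=\Big(\frac{\min(\lambda D(v),G)}{\min(D(v),G)}\Big)^{a+3}.$$
This function is nondecreasing, $\omega_v(1)=1$, and $\omega_v(r\lambda)\le r^K\omega_v(\lambda)$ for $r\ge1$. If $v\in V_i$, $\delta_p\le1$ and $|y_p|\le R_*$, then

$$(7.3)\qquad W(p)/W(v)\asymp\delta_p^a\,\omega_v(1/\delta_p).$$

The energy that we shall estimate is
$$\mathcal H_i^2:=\sum_{v\in V_i}\int_{L_0/R_i\le|\xi|\le LR_i}\int_{|y|\le R_i}\omega_v(|\xi|)^2\,|\hat\mu_{v,i}(\xi,\xi y)|^2\,dy\,d\xi .$$
By (7.2), $\mathcal H_i\le n^{O(1)}$.

Given $1\le i<i_*$, write $R=R_i$. For $L_0/R\le\lambda\le LR$ and $v\in V_{i+1}$, write $\omega_v=\omega_v(\lambda)$ and define $F_v$ by
$$\hat F_v(\xi,\zeta):=\Big(\varphi\Big(\frac{\xi}{8\lambda}\Big)-\varphi\Big(\frac{8\xi}{\lambda}\Big)\Big)\varphi\Big(\frac{\zeta}{10R\lambda}\Big)\hat\mu_{v,i+1}(\xi,\zeta).$$
By Plancherel's theorem,

$$(7.4)\qquad \sum_v\omega_v^2\|F_v\|_2^2\le C\lambda\mathcal H_{i+1}^2 .$$

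The next lemma is an uncertainty principle based on the size of the support, in the manner of [7].

LEMMA 7.1. *Up to negligible terms,*
$$\Lambda:=\sum_v\omega_v\|F_v\|_1\le n^{-\eta/3}\mathcal H_{i+1},\qquad \sum_{v\text{ good}}[v]_k\le\mathcal H_1 .$$

PROOF. Let $\mu=\mu_{v,i+1}$ have $n_v$ atoms. Choose $\vartheta\in C_c^\infty(\mathbf R)$ with $\hat\vartheta\ge1$ on $[-40,40]$. For $y_0\in[0,1]$, define $\Psi$ by
$$\hat\Psi(\xi,\zeta)=\hat\mu(\xi,\zeta)\,\hat\vartheta\Big(\frac\xi{LR}\Big)\hat\vartheta\Big(\frac{\zeta-y_0\xi}{\lambda R}\Big)\big(1-e^{\mathrm i\xi/(16\lambda)}\big)^k .$$
The multiplier that takes $\Psi$ to $F_v$ has bounded support and bounded derivatives in the variables $(\xi/\lambda,\zeta/(\lambda R))$. Hence $\|F_v\|_1\le C\|\Psi\|_1$. The support of $\Psi$ lies in $\mathcal O(n_v)$ parallelograms of area $\mathcal O(1/(L\lambda R^2))$. Therefore

$$(7.5)\qquad \|\Psi\|_1^2\le\frac{Cn_v}{L\lambda R^2}\int|\hat\Psi|^2 .$$

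By (7.2), the integral is negligible outside the region
$$\lambda/R\le|\xi|\le LR^2,\qquad |\zeta-y_0\xi|\le\lambda R^2 .$$
Substitute $\zeta=\xi y$ and average over $y_0$. The Jacobian is $|\xi|$, and the last condition holds for a set of $y_0$ of measure at most $2\lambda R^2/|\xi|$. So, up to a negligible term,
$$\|F_v\|_1^2\le\frac{Cn_v}L\int_{\lambda/R\le|\xi|\le LR^2}\int_{|y|\le2R^3}|\hat\mu(\xi,\xi y)|^2\,dy\,d\xi .$$
Here $\omega_v\le R^K\omega_v(|\xi|)$, and $\sum_vn_v/L\le R^{O(1)}n^{-\eta}$. The Cauchy–Schwarz inequality gives the first assertion.

For the second, use $\mu=\mu_{v,1}$, $R=R_0$ and $\lambda=1$, and omit the last factor in $\hat\Psi$. The strip $|\xi|\le L_0$ now contributes at most $Cn_vL_0L^{-1}\|\Psi\|_1^2$ to (7.5), apart from a negligible term. This can be absorbed on the left. The rest is estimated as before. It remains to observe that
$$[v]_k\le\sup_{|\boldsymbol\xi|\le R_0}|\hat\mu|+nR_0^{K-k}\le\|\Psi\|_1+nR_0^{K-k}.\qquad∎$$

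LEMMA 7.2. *For $1\le i<i_*$, up to a negligible term,*
$$\mathcal H_i\le n^{-\eta/10}\mathcal H_{i+1}+n^\eta L^{a+1/2}E .$$

PROOF. We suppress negligible terms. Let $\lambda$ run through a sequence of ratio $2$ in $[L_0/R,LR]$, starting at $L_0/R$. Put $\Theta(\xi):=\varphi(\xi/(2\lambda))-\varphi(2\xi/\lambda)$ and
$$Q:=\sum_{v\in V_i}\omega_v^2\iint\Theta(\xi)\varphi(y/R)\,|\hat\mu_{v,i}(\xi,\xi y)|^2\,dy\,d\xi .$$
Then $\mathcal H_i^2\le C\log n\,\max_\lambda Q$. Put also $\beta(t,\ell):=\varphi(t/R^8)\beta_0(\ell)$.

*Step 1: a kernel for $Q$.* Consider the frequencies $(\xi,\xi y)$ with $\lambda/2\le|\xi|\le4\lambda$ and $|y|\le2R$. Within distance $\lambda/4$ of this set, $\hat F_v=\hat\mu_{v,i+1}$. The transforms of $\chi_i$ and $\beta$ decay rapidly beyond $R$, and $\lambda\ge R^{10}$. By (7.2), at these frequencies we may therefore interchange $\chi_i\nu_v$ with $\chi_iF_v$, and $\beta\nu_v$ with $\beta F_v$.

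Let
$$\mathcal K(z):=\int\Theta(\xi)\,R\hat\varphi(R\xi\ell)\,e^{-\mathrm i\xi t}d\xi .$$
This is $R\lambda$ times a fixed Schwartz function of $(\lambda t,R\lambda\ell)$, so $|z||\mathcal K(z)|\le CR$. The Lipschitz constant of $\chi_i$ is $\mathcal O(R)$. Expanding the square in $Q$ and replacing $\chi_i(z)$ by $\chi_i(z')$, we get

$$(7.6)\qquad Q=\sum_{v\in V_i}\omega_v^2\iint\mathcal K(z-z')F_v(z)\chi_i(z')^2F_v(z')\,dz\,dz'+\mathcal O(R^2\Lambda^2).$$

*Step 2: two operators.* Choose $c_0>0$ so that $\hat H(\xi)\ne0$ for $0<|\xi|\le4c_0$. Let $\delta(\ell)$ be the power of $b$ with $c_0/b<\lambda|\ell|\delta(\ell)\le c_0$.

We define operators by their columns, which are functions of $\xi$ on $\lambda/2\le|\xi|\le4\lambda$. They are Fourier transforms of real functions, so their $L^2$ inner products are real. For $v\in V_{i+1}$ and $z\in\operatorname{supp}\beta$, column $p$ of $U_{v,z}$ is
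$$\lambda^{a+1/2}\,\delta_p\frac{W(p)}{\omega_vW(v)}\,\hat H(\ell\delta_p\xi)\,e^{-\mathrm i\xi(t+\ell y_p)},\qquad p\subseteq v,\quad R^{-3}\le\lambda\delta_p\le R^3 .$$
For $v\in V_i$ and $z\in\operatorname{supp}\chi_i$, column $p$ of $U'_{v,z}$ is
$$\lambda^{-a-1/2}\,\frac{\omega_vW(v)}{W(p)}\,\varphi(y_p/R)\,\frac{\Theta(\xi)}{\overline{\hat H(\ell\delta_p\xi)}}\,e^{-\mathrm i\xi(t+\ell y_p)},\qquad \delta_p=\delta(\ell),$$
where $p$ has the label of $v$. All other columns vanish. Put
$$T:=\sum_{v\in V_{i+1}}\omega_v\int\beta F_v\,U_{v,z}\,dz,\qquad T':=\sum_{v\in V_i}\omega_v\int\chi_i^2F_v\,U'_{v,z}\,dz .$$

At a fixed level $\delta_p=\delta$, the $y_p$ lie in $\delta\mathbf Z$. By (7.3), each column is $\lambda^{-1/2}e^{-\mathrm i\xi(t+\ell y_p)}$ times a function of $p$ and a function of $(\xi,\ell)$, both bounded by $R^{O(1)}$. Parseval's identity in $\xi$, over periods of length $2\pi/(|\ell|\delta)\le R^{O(1)}\lambda$, gives $\|U_{v,z}\|,\|U'_{v,z}\|\le R^{O(1)}$.

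For the Hilbert–Schmidt norms, fix $v$, the level and $\xi$. The columns are then Fourier coefficients in $\ell$. Both the period $2\pi/(|\xi|\delta)$ and the length of the support are at most $R^{O(1)}$. Use Parseval's identity in $\ell$, and then Plancherel's theorem in $t$. This bounds the squared norm by $R^{O(1)}\lambda^{-1}\omega_v^2\|F_v\|_2^2$. Each column is shared by at most $R^{O(1)}$ names $v$. By (7.4),
$$\|T\|_{HS},\ \|T'\|_{HS}\le R^{O(1)}\mathcal H_{i+1}.$$

The operators $U_{v,z}$ and $U'_{v,z}$ depend on neither the network nor the random masks. They are piecewise Lipschitz in $z$, with polynomial constants. Divided by $R^{O(1)}$, they form the families announced in Section 5, one for each pair $(i,\lambda)$. Thus (5.5) gives

$$(7.7)\qquad \begin{aligned}|\langle TX,T'Y\rangle-\langle T,T'\rangle_{HS}|&\le R^{O(1)}\Lambda(\Lambda+\mathcal H_{i+1}),\\ \|T'Y\|&\le R^{O(1)}(\Lambda+\mathcal H_{i+1}).\end{aligned}$$

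*Step 3: comparison with the network.* Define $\phi$ and $\psi$ by $\hat\phi=T'Y$ and $\hat\psi=(\mathrm i\xi)^{-k}\hat\phi$. The terms of $\psi$ are centered at points $|t+\ell y_p|\le6R^2$, and decay rapidly on the scale $1/\lambda$. So $\psi_1:=\varphi(\cdot/R^4)\psi$ differs from $\psi$ by less than any power of $n$, together with its derivatives.

Apply Lemma 6.3 to $\psi_1$, with $V=V_{i+1}$. In (6.3) we may replace $\beta_0$ by $\beta$, and then $\psi_1$ by $\psi$. The first term in the bracket is negligible, since $\|\psi^{(j)}\|_\infty\le n^{O(1)}\lambda^{j-k}$. By (4.1), so are the terms with $\lambda\delta_p\notin[R^{-3},R^3]$. By Step 1, what remains is
$$\langle TX,T'Y\rangle=2\pi\lambda^{a+1/2}\int g\,\psi_1^{(k)} .$$
We have $\|\psi_1^{(k)}\|_2\le C\|\phi\|_2$ and $\|\psi_1\|_1\le CR^2\lambda^{-k}\|\phi\|_2\le n^{-K}\|\phi\|_2$. Write $g=(g-f)+f$, and integrate by parts in the second term. This gives

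$$(7.8)\qquad |\langle TX,T'Y\rangle|\le C\lambda^{a+1/2}E\,\|T'Y\| .$$

*Step 4: comparison with $Q$.* In $T$, replace $\beta F_v\,dz$ by $\beta\,d\nu_v$. Fix $v\in V_i$, a point $z'=(t',\ell')\in\operatorname{supp}\chi_i$, and a nonzero column $p$ of $U'_{v,z'}$. Put $\delta=\delta(\ell')$.

The ancestors of $p$ at the levels used in $T$ have lengths within a factor $CR^4$ of that of $v$, and all belong to $V_{i+1}$. By (6.1), column $p$ of $T$ is
$$\lambda^{a+1/2}\,\delta\,\frac{W(p)}{W(v)}\int\tilde\beta(z)\,\hat H(\ell\delta\xi)\,e^{-\mathrm i\xi(t+\ell y_p)}d\nu_v(z),$$
where $\tilde\beta$ is the sum of the values of $\beta$ at the placements of those ancestors. The function $\tilde\beta$ is supported where $\chi_{i+1}=1$. It equals $1$ if
$$R^{-2}\le\lambda\delta|\ell|\le R^2\quad\text{and}\quad|t+\ell y_p|\le R^7 .$$

Elsewhere, the inner product of the integrand with column $p$ of $U'_{v,z'}$ is negligible, with its $z$-derivatives up to order $K+3$. This follows from (4.1) if the first condition fails, and from integration by parts in $\xi$ if only the second fails. We may therefore replace $\tilde\beta\,d\nu_v$ by $d\mu_{v,i+1}$. At the frequencies involved, this measure agrees exactly with $F_v\,dz$.

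Now sum over $p$ by Poisson's formula. We find that $\langle T,T'\rangle_{HS}$ is the sum in (7.6), with $\mathcal K(z-z')$ replaced by
$$\mathcal K'(z,z')=\int\Theta(\xi)\frac{\hat H(\ell\delta\xi)}{\hat H(\ell'\delta\xi)}\,e^{-\mathrm i\xi(t-t')}\sum_{j\in\mathbf Z}R\,\hat\varphi\Big(R\Big(\xi(\ell-\ell')-\frac{2\pi j}\delta\Big)\Big)d\xi .$$

We claim that $|\mathcal K'(z,z')-\mathcal K(z-z')|\le CR$ for all $z$. Put $u=|\ell-\ell'|$, and recall that $\lambda\delta\le CR$. The quotient in the integrand is bounded, and equals $1+\mathcal O(Ru)$. So the term $j=0$ differs from $\mathcal K(z-z')$ by at most
$$C\lambda R\cdot Ru\,(1+R\lambda u)^{-1}\le CR .$$
If $u\le1/(2\lambda\delta)$, the other terms total at most $C\lambda\delta^2/R\le C$. If $u>1/(2\lambda\delta)$, note that $\sum_jR|\hat\varphi|$ is periodic in $\xi u$, with period $2\pi/\delta$ and a bounded integral over a period. The other terms then total at most $C(1+\lambda\delta u)/u\le CR$. This proves the claim, and hence

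$$(7.9)\qquad |Q-\langle T,T'\rangle_{HS}|\le CR^2\Lambda^2 .$$

Combining (7.7)–(7.9) with Lemma 7.1, we obtain
$$\mathcal H_i^2\le n^{\eta/10}\big(L^{a+1/2}E\,\mathcal H'+n^{-\eta/3}\mathcal H'^2\big),$$
where $\mathcal H'$ is $\mathcal H_{i+1}$ plus a negligible term. The lemma follows. ∎

PROOF OF PROPOSITION 4.1. Iterate Lemma 7.2, using $\mathcal H_{i_*}\le n^{O(1)}$. Then apply Lemma 7.1 and (7.1). If first $i_*$ and then $k$ are large enough, in terms of $\alpha$ and $\varepsilon$, we get
$$\Sigma\le n^{2\eta}L^{a+1/2}E+n^{-4K-1}.$$
By Lemma 6.2, the last term is at most $\Sigma/2$. Hence

$$(7.10)\qquad \Sigma\le2\,n^{a+1/2+\varepsilon/5}E .$$

Now rescale with $\rho=1/200$, and apply Lemma 6.3 to the rescaled $\psi_0$, with $V$ the set of good names. The descendants of relative length $\delta$ contribute $\mathcal O(\delta^{k-3})$ to the bracket in (6.3), and likewise to its derivatives. The bracket is therefore bounded in $C^{k+3}$. Only boundedly many charts are involved, so $|\int g\psi_0^{(k)}|\le C\Sigma$. Together with (7.10), this proves (4.4).

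For the last assertion, take $\rho_n=1/(20N_2)$. The chart $(0,2\rho_n/3)$ is admissible for every name. For a single neuron, a fixed bump in this chart isolates the placement of $I$. By (5.2), $\Sigma\ge c\rho_n|\gamma A(I)|$, and (7.10) completes the proof. ∎

## 8 CONCLUSIONS

The smoothness of the activation function limits what can be guaranteed for a network with one hidden layer, even when every parameter is free. Among nonpolynomial activation functions of class $C^\alpha$, the exponent guaranteed for polynomial targets is exactly $\alpha+1/2$. Further smoothness of the target does not remove this limit.

Our activation function depends on $\varepsilon$, and the lower bound is proved along a sequence of values of $n$. The function is bounded, but we do not claim that it can be made periodic or sigmoidal.

## References

1. BAKHVALOV, N. S., *On the approximate computation of multiple integrals* (Russian), Vestnik Moskov. Univ., # 4 (1959), 3-18.
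2. BARRAL, J. AND MANDELBROT, B., *Fractional multiplicative processes*, Ann. Inst. H. Poincaré Probab. Statist., **45** (2009), 1116-1129.
3. BARRON, A. R., *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. on Information Theory, **39** (1993), 930-945.
4. CHONG, K. F. E., *A closer look at the approximation capabilities of neural networks*, ICLR 2020, arXiv:2002.06505.
5. DE LA PEÑA, V. H. AND GINÉ, E., *Decoupling: From Dependence to Independence*, Springer, 1999.
6. DeVORE, R. A., *Nonlinear approximation*, Acta Numerica, **7** (1998), 51-150.
7. DONOHO, D. L. AND STARK, P. B., *Uncertainty principles and signal recovery*, SIAM J. Appl. Math., **49** (1989), 906-931.
8. GOEBBELS, S., *On sharpness of error bounds for multivariate neural network approximation*, arXiv:2004.02203.
9. KRAHMER, F., MENDELSON, S. AND RAUHUT, H., *Suprema of chaos processes and the restricted isometry property*, Comm. Pure Appl. Math., **67** (2014), 1877-1904.
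10. LESHNO, M., LIN, V. YA., PINKUS, A. AND SCHOCKEN, S., *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks, **6** (1993), 861-867.
11. LIU, Y., WANG, Z., WU, L. AND ZHANG, S., *Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations*, arXiv:2602.19691.
12. MAIOROV, V. AND PINKUS, A., *Lower bounds for approximation by MLP neural networks*, Neurocomputing, **25** (1999), 81-91.
13. MAKOVOZ, Y., *Random approximants and neural networks*, J. Approx. Theory, **85** (1996), 98-109.
14. MHASKAR, H. N., *Neural networks for optimal approximation of smooth and analytic functions*, Neural Computation, **8** (1996), 164-177.
15. MHASKAR, H. N. AND MICCHELLI, C. A., *How to choose an activation function*, Advances in Neural Information Processing Systems, **6** (1993), 319-326.
16. RUDELSON, M. AND VERSHYNIN, R., *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math., **61** (2008), 1025-1045.
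17. SIEGEL, J. W. AND XU, J., *Approximation rates for neural networks with general activation functions*, Neural Networks, **128** (2020), 313-321.
18. SIEGEL, J. W. AND XU, J., *Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks*, arXiv:2101.12365.
19. TROPP, J. A., *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., **12** (2012), 389-434.
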